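\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Ang}{Ang}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{The Null Distribution of the Projection Averaging Test\\
for Generalized Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang, Zhang and Liang (2025) check a generalized functional linear model
with a $U$-statistic $T_n$ built from residuals and angles. Their main theorem
states that $nT_n$, divided by a certain sequence of constants, is asymptotically
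standard normal under the null hypothesis. That statement cannot be given a
simpler proof, because it is false: no sequence of constants has this property.
We give a short counterexample and prove a corrected theorem under weaker
assumptions. Up to negligible terms, $nT_n$ is a squared Hilbert norm minus a
constant. When the smoothing bias is negligible, its limit is a shifted weighted
sum of chi-squared variables. The proof rests on an exact identity and one Newton
step, and places no upper bound on the number of principal components.
Convergence of $T_n$ to a positive constant under fixed alternatives remains
true and follows from the same identity.

\medskip\noindent
\textit{Keywords:} Functional regression; Goodness of fit; Penalized likelihood;
Projection averaging; Weighted chi-squared limit
\end{abstract}

\section{Introduction}

The generalized functional linear model (GFLM) of \citet{James} and \citet{MS}
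is a standard way to regress a scalar $Y$ on a random curve $X\in L^2[0,1]$. It
postulates
\begin{equation}\label{model}
 \E(Y\mid X)=F\{\eta_0(X)\},\qquad \eta_0(x)=\alpha_0+\langle x,\beta_0\rangle,
\end{equation}
with $F$ known. The slope is commonly estimated with a roughness penalty, and
\citet{SC} developed inference for this estimator. Given i.i.d.\ observations
$(X_i,Y_i)$, $i=1,\dots,n$, one wishes to test
\[
 H_0:\ \eqref{model}\text{ holds a.s.\ for some }\eta_0\in\cH
 \qquad\text{against}\qquad
 H_1:\ \text{it holds for no }\eta_0\in\cH,
\]
where $\cH$ is the parameter space of Section~\ref{sec:est}.

For vector predictors, tests based on cumulated residuals were studied by
\citet{Stute} and \citet{BP}, and \citet{Esc} averaged such a test over all
projection directions. The resulting quadratic statistics have weighted
chi-squared null limits. \citet{Esc26} treats kernel specification tests with
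infinite-dimensional nuisance parameters.

For the functional linear model, \citet{GP} adapted Escanciano's statistic,
without a limit theorem. The closest theoretical result we know is that of
\citet[Theorem~3.3 and Corollary~3.4]{CA}. They obtain a Gaussian limit for the
residual process along one random direction, assuming for tightness that the
slope estimator converges at the parametric rate. \citet{Li} integrate over
directions in generalized functional regression.

\citet{CZZL}, called CZZL below, proposed the statistic $T_n$ in \eqref{Tn}.
Their Theorem~1 asserts that, under $H_0$, their Assumptions~1--5 and
$p=o(n^{1/4})$,
\begin{equation}\label{claim}
 nT_n/s_n\xrightarrow{d}N(0,1),
\end{equation}
where $s_n=10\{2\E H_n^2(Z_1,Z_2)\}^{1/2}$ for a certain kernel $H_n$.

We show that \eqref{claim} fails for every sequence of positive constants $s_n$.
The reason is that $nT_n$ is asymptotically bounded below. A normal limit
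therefore forces $s_n\to0$, and then $nT_n\to0$ in probability, which does not
happen. The text of CZZL available to us lacks the appendix that defines $H_n$,
so we do not locate the faulty step in their proof. Our argument uses only that
$s_n$ is nonrandom. In place of \eqref{claim} we prove an expansion of $nT_n$
over their whole range of tuning parameters, and we identify the limit when the
bias is negligible. No lemma of CZZL or of \citet{SC} is used.

Section~\ref{sec:test} rewrites the statistic and lists the assumptions.
Section~\ref{sec:asy} states the theorems. Section~\ref{sec:ex} gives a
counterexample that can be checked independently of them, and
Section~\ref{sec:disc} discusses what remains open. The theorems are proved in
the Appendix.

\section{Testing the model}\label{sec:test}

\subsection{The test statistic as a squared norm}

Let $P$ be the law of $X$. We write $Pf=\E f(X)$ and use $P_n$ for sample
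averages, so that $P_nef=n^{-1}\sum_ie_if(X_i)$. The \emph{design} is the
sequence of curves $X_i$. Let $\hat\eta$ be the estimator of
Section~\ref{sec:est}, and put $e_i=Y_i-F\{\eta_0(X_i)\}$ and
$\hat e_i=Y_i-F\{\hat\eta(X_i)\}$. Let $\hat\Pi$ be the orthogonal projection on
the first $p$ sample principal components. The statistic is
\begin{equation}\label{Tn}
 T_n=\frac1{n(n-1)(n-2)}\sum_{i,j,k\ \mathrm{distinct}}\hat e_i\hat e_j
 \Ang\{\hat\Pi(X_i-X_k),\hat\Pi(X_k-X_j)\},
\end{equation}
where $\Ang(u,v)\in[0,\pi]$ is the angle between $u$ and $v$. We set it to
$\pi/2$ if either vector is zero. It is convenient to work with
$U_n=(n-1)(n-2)T_n/n$, which is $nT_n$ times a nonrandom factor tending to one.

Fix an orthonormal basis $\{\psi_\nu\}$ of $L^2[0,1]$. With independent standard
normal $\gamma_\nu$, put $\gamma(x)=\sum_\nu\gamma_\nu\langle x,\psi_\nu\rangle$,
or zero where the series diverges. For nonzero $u$ and $v$, rotation invariance
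in their span shows that $\gamma(u)$ and $\gamma(v)$ have opposite signs with
probability $\Ang(u,v)/\pi$. Hence, for all $u$ and $v$,
\begin{equation}\label{shep}
 \Ang(u,-v)=\frac\pi2+\frac\pi2\,\E_\gamma\{\sgn\gamma(u)\sgn\gamma(v)\}.
\end{equation}
This is the formula of \citet{Shep}. Its spherical form underlies the tests of
\citet{Esc}, \citet{Kim} and CZZL.

Let $\mu$ be the law of $t=(z,\omega,\gamma)$, whose components are independent,
with $z\sim P$ and $\omega$ uniform on $[0,1]$. Split the $(z,\omega)$-space into
$n$ cells of probability $1/n$, and let $z_n(z,\omega)=X_i$ on the $i$th cell.
Any such partition will do for now; Lemma~\ref{lem:feat} chooses one for which
$z_n$ is close to $z$. Define elements of $L^2(\mu)$ by
\[
 \Phi(x)(t)=\sqrt{\pi/2}\,\sgn\gamma(x-z),\qquad
 \Phi_n(x)(t)=\sqrt{\pi/2}\,\sgn\gamma\{\hat\Pi(x-z_n)\}.
\]
The norm and inner product of $L^2(\mu)$ carry the subscript $\mu$.

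\begin{prop}\label{prop:id}
If $\sum_i\hat e_i=0$, then
\begin{equation}\label{id}
 U_n=\|\sqrt n\,P_n\hat e\Phi_n\|_\mu^2
 -P_n\Big[\hat e^2\Big\{\frac{(n-2)\pi}{2n}+\|\Phi_n\|_\mu^2\Big\}\Big].
\end{equation}
\end{prop}

\begin{proof}
For $i\ne j$, apply \eqref{shep} with $u=\hat\Pi(X_i-X_k)$ and
$v=\hat\Pi(X_j-X_k)$. The product of signs vanishes for $k\in\{i,j\}$, so the
angles in \eqref{Tn} sum over $k$ to
$(n-2)\pi/2+n\langle\Phi_n(X_i),\Phi_n(X_j)\rangle_\mu$. Multiply this
expression by $\hat e_i\hat e_j/n^2$, sum over all $i,j$, and subtract the terms
with $i=j$.
\end{proof}

\subsection{The estimator and the assumptions}\label{sec:est}

Let $\cH$ consist of the functions $g(x)=\alpha+\langle x,\beta\rangle$ with
$\alpha\in\mathbb R$ and $\beta$ in the Sobolev space $H^m[0,1]$. Put
$J(g,\tilde g)=\int_0^1\beta^{(m)}\tilde\beta^{(m)}$ and
$J_0=J(\eta_0,\eta_0)$. Let $b'=F$. For responses $y=(y_1,\dots,y_n)$ and
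$\lambda=\lambda_n>0$, define
\[
 \cL_y(f)=P_n\{yf-b(f)\}-\tfrac\lambda2J(f,f),\qquad
 \cL_y'(f)g=P_n[\{y-F(f)\}g]-\lambda J(f,g).
\]
The estimator $\hat\eta$ maximizes $\cL_Y$ over $\cH$. This is penalized maximum
likelihood with the canonical link, as in Remark~1 of CZZL, with the dispersion
constant absorbed into $\lambda$. Taking $g=1$ in $\cL_Y'(\hat\eta)g=0$ gives
$\sum_i\hat e_i=0$, so \eqref{id} applies.

\begin{assumption}\label{A1}
(a) $F$ is twice differentiable with $0\le F'\le L$ and $|F''|\le L$, and
$w:=F'(\eta_0)\ge c_0>0$ $P$-a.s.
(b) $\E(e^2\mid X)>0$ a.s., and $\E(e^4\mid X)$ is bounded.
\end{assumption}

\begin{assumption}\label{A2}
$P$ has no atoms, $\E\|X\|^2<\infty$, the covariance operator of $X$ is
injective, and $Pg^4\le M(Pg^2)^2$ for all $g\in\cH$.
\end{assumption}

Give $\cH$ the norm $\|g\|_\lambda^2=Pg^2+\lambda J(g,g)$. The null space of $J$
is finite-dimensional and $Pg^2$ is positive definite on it. By Poincar\'e's
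inequality, each $\|\cdot\|_\lambda$ is therefore equivalent to the usual norm of
$\mathbb R\times H^m$. Thus $\cH$ is a Hilbert space, and
$g(x)=\langle K_x,g\rangle_\lambda$ for some $K_x\in\cH$. Put
$\kappa(x)=\|K_x\|_\lambda$. The number $P\kappa^2$ is the effective dimension of
the fit.

\begin{assumption}\label{A3}
$p\to\infty$, $\lambda\to0$ and $P\kappa^2=o(\sqrt n)$.
\end{assumption}

For an orthonormal basis $\{g_\nu\}$ of $\cH$ we have $\kappa^2=\sum g_\nu^2$.
Minkowski's inequality then gives
\begin{equation}\label{kappa}
 P\kappa^4\le\Big\{\sum_\nu(Pg_\nu^4)^{1/2}\Big\}^2\le M(P\kappa^2)^2=o(n).
\end{equation}

\begin{remark}\label{rem:ass}
These assumptions hold in the setting of CZZL.
\begin{itemize}
\item Their Assumption~1 gives our Assumption~\ref{A1}(a) and
$\E(e^2\mid X)=\phi w(X)$, where $\phi>0$ is the dispersion constant. The fourth
moment is bounded because, in their exponential family,
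\[
 \log\E\{\exp(se)\mid X\}
 =\{b(\eta_0+\phi s)-b(\eta_0)-\phi sF(\eta_0)\}/\phi\le L\phi s^2/2 .
\]
\item They assume $\E\{w(X)X\}=0$, so that
$Pg^2\asymp\alpha^2+\E\langle X,\beta\rangle^2$. Their Assumptions~2 and~4 then
give the injectivity and moment conditions of our Assumption~\ref{A2}. Atoms are
excluded implicitly, since their statistic is undefined once two curves coincide.
\item They let $p$ grow with $n$ in their Section~2.1. Their Assumption~3
diagonalizes a norm equivalent to $\|\cdot\|_\lambda$, uniformly in $n$, with
penalty eigenvalues $\rho_\nu\asymp\nu^{2k}$ and $k>1/2$. Hence
$P\kappa^2=O\{1+\sum_\nu(1+\lambda\rho_\nu)^{-1}\}=O(1/h)$ for
$h=\lambda^{1/(2k)}$. Their Assumption~5 includes $h\to0$ and $1/h=o(\sqrt n)$.
\end{itemize}
\end{remark}

\section{Asymptotic properties}\label{sec:asy}

Let $\bar\cH$ be the closure of $\cH$ in $L^2(P)$. For $f\in L^2(P)$, let
$f^\perp$ be the component of $f$ orthogonal to $\bar\cH$ in the inner product
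$P(wfg)$. Applying this to $x\mapsto\Phi(x)(t)$ for each $t$ defines
$\Phi^\perp$. Put
\[
 \sigma^2=\E e^2,\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^ne_i\Phi^\perp(X_i).
\]
Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of the covariance operator of
$e\Phi^\perp(X)$ on $L^2(\mu)$. Their sum is finite.

\begin{thm}\label{thm:H0}
Suppose that $H_0$ and Assumptions~\ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(a)] There are a constant $C$ and elements $d_n\in L^2(\mu)$, depending
only on the design, such that $\|d_n\|_\mu^2\le Cn\lambda J_0$ and
\[
 U_n=\|G_n+d_n+o_P(1)\|_\mu^2-\pi\sigma^2+o_P(1).
\]
\item[(b)] We have $\tau_1>0$. If $n\lambda J_0\to0$, then, with independent
standard normal $N_j$,
\[
 nT_n\xrightarrow{d}\sum_{j\ge1}\tau_jN_j^2-\pi\sigma^2 .
\]
\item[(c)] Whether or not $n\lambda J_0\to0$, no sequence of positive constants
$s_n$ satisfies \eqref{claim}.
\end{enumerate}
\end{thm}

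\begin{remark}
Parts (a) and (c) need no condition beyond those in Remark~\ref{rem:ass}, and the
restriction $p=o(n^{1/4})$ is dropped. The limit in (b) needs the extra condition
$n\lambda J_0\to0$. It holds if $\beta_0$ is a polynomial of degree less than
$m$, and for any $\beta_0$ if $n^{-1/2}\ll h\ll n^{-1/(2k)}$. This limit is not
centered in an exponential family. There $\E(e^2\mid X)=\phi w(X)$, and
projection reduces the $w$-weighted norm, so $\sum_j\tau_j\le\pi\sigma^2/2$.
\end{remark}

Under $H_1$, suppose as CZZL do that $\E[Yg(X)-b\{g(X)\}]$ has a maximizer in
$\cH$. We again call it $\eta_0$ and define $e$ and $w$ from it. The next result
is the conclusion of their Theorem~2, written with errors instead of scores.

\begin{thm}\label{thm:H1}
Suppose that $H_1$ and Assumptions~\ref{A1}(a), \ref{A2} and~\ref{A3} hold, and
that $\E e^4<\infty$. Then
\[
 T_n\xrightarrow{p}\E\{e_1e_2\Ang(X_1-X_3,X_3-X_2)\}>0 .
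\]
\end{thm}

\section{A counterexample}\label{sec:ex}

This section refutes \eqref{claim} from Proposition~\ref{prop:id} alone. Let
$\psi_1=1$ and $\psi_\nu(s)=\sqrt2\cos\{(\nu-1)\pi s\}$ for $\nu\ge2$. With
$e,\zeta_1,\zeta_2,\dots$ independent standard normal, take
\[
 X=\sum_{\nu\ge1}\nu^{-1}\zeta_\nu\psi_\nu,\qquad Y=e,\qquad F(u)=u,\qquad
 m=1,\qquad\lambda=n^{-4/5},
\]
and any sequence $p\ge1$. Then $H_0$ holds with $\eta_0=0$.

Assumptions~1, 2 and~4 of CZZL are immediate for this Gaussian model. Their
Assumption~3 holds with $\varphi_\nu=\nu\psi_\nu$,
$\rho_\nu=\pi^2\nu^2(\nu-1)^2$, $a=1$ and $k=2$. (In every model,
$\rho_\nu\asymp\nu^{2k}$ has to be read as excluding the null space of $J$.)
Their Assumption~5 holds because $h=n^{-1/5}$ and $n^{-1/2}h^{-9/4}=n^{-1/20}$.

The estimator is a ridge regression. Thus the residual vector is
$\hat e=(I-A)e$, where $A$ is symmetric, depends only on the design, and has
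eigenvalues in $[0,1]$. Only two coefficients are unpenalized, and
$J(g,g)\ge\sum_{\nu\ge2}\langle\beta,\psi_\nu\rangle^2$. Hence
$\tr A\le2+P_n\|X\|^2/\lambda$. The nonnegative variable $P_ne^2-P_n\hat e^2$ has
mean at most $2\E(\tr A)/n\to0$, so $P_n\hat e^2\to1$ in probability.

By rotation invariance, the vector of first principal scores has, up to sign, a
uniform direction in $\mathbb R^n$, or in the sum-zero hyperplane if the curves
are centered. So the $\hat\Pi X_i$ are a.s.\ distinct, and
$\|\Phi_n(X_i)\|_\mu^2=(n-1)\pi/(2n)$. Now \eqref{id} reads
\[
 U_n=Q_n-\pi+o_P(1),\qquad Q_n=\|\sqrt n\,P_n\hat e\Phi_n\|_\mu^2\ge0 .
\]
Since $I-A$ is a contraction, $\E Q_n\le\pi/2$. Markov's inequality gives
$\Pr(Q_n\le3\pi/4)\ge1/3$. Therefore
\[
 \Pr(nT_n<-4)\to0,\qquad\liminf_n\Pr(nT_n<-1/2)\ge1/3 .
\]
If \eqref{claim} held, the first relation would force $s_n\to0$. Then $nT_n$
would tend to zero in probability, contradicting the second.

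\section{Discussion}\label{sec:disc}

Although the slope is estimated slowly, the noise in that estimate acts on $nT_n$
only by replacing $\Phi$ with its projection $\Phi^\perp$. It does not change the
rate or make the limit normal. The smoothing bias enters separately, through
$d_n$. When $d_n$ diverges, our results leave open a normal approximation after
subtracting a diverging centering term. The simulations of CZZL use bootstrap
critical values and do not rely on \eqref{claim}. We have not proved that those
bootstrap schemes are valid; Theorem~\ref{thm:H0} describes the distribution they
need to reproduce.

\appendix
\section{Proofs}

Below, $C$ denotes constants that do not depend on $n$, and $\E_X$ is expectation
given the design. We use three standard results.
\begin{enumerate}
\item[(F1)] For a law $P$ on a separable Hilbert space with a finite first
moment, the infimum of $\E\|z-z'\|$ over couplings of $P$ and $P_n$ tends to zero
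a.s.\ (\citealp[Theorem~11.4.1]{Dud}; \citealp[Theorem~6.9]{Vil}).
\item[(F2)] For a separable class of integrable functions and independent random
signs $\varepsilon_i$, symmetrization and contraction give
$\E\sup_g\big|(P_n-P)|g|\big|\le4\,\E\sup_g|P_n\varepsilon g|$
\citep[Lemma~6.3 and Theorem~4.12]{LT}.
\item[(F3)] On a separable metric space, weak convergence of laws implies uniform
convergence of integrals over functions with a common bound and a common
Lipschitz constant \citep[Theorem~11.3.3]{Dud}.
\end{enumerate}

\subsection{Two lemmas on the design}

These lemmas use only Assumptions~\ref{A1}(a), \ref{A2} and~\ref{A3}.

\begin{lem}\label{lem:feat}
The cells defining $z_n$ can be chosen, as a function of the design, so that
$P_n\|\Phi_n-\Phi\|_\mu^2=o_P(1)$.
\end{lem}

\begin{proof}
With $\omega$ as a randomizer, every coupling of $P$ and $P_n$ is the law of
$(z,z_n)$ for some partition. By (F1) we can arrange that
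$\int\|z_n-z\|\,d\mu\to0$ a.s. For a measurable choice, take the first partition
in a countable dense family whose cost is within $1/n$ of the infimum.

If $\|u-v\|<\|v\|$, then $\Ang(u,v)\le\arcsin(\|u-v\|/\|v\|)$. So for $v\ne0$,
\[
 \E_\gamma\{\sgn\gamma(u)-\sgn\gamma(v)\}^2\le4\min(1,\|u-v\|/\|v\|).
\]
Take $u=\hat\Pi(X_i-z_n)$ and $v=X_i-z$. For every $\epsilon>0$, this bounds
$P_n\|\Phi_n-\Phi\|_\mu^2/(2\pi)$ by
\[
 \frac1n\sum_iP\{z:\|X_i-z\|\le\epsilon\}+\frac1\epsilon\int\|z_n-z\|\,d\mu
 +\frac1{\epsilon n^2}\sum_{i,k}\|(I-\hat\Pi)(X_i-X_k)\| .
\]
The first term has mean $\Pr(\|X_1-X_2\|\le\epsilon)$, which tends to zero with
$\epsilon$ because $P$ has no atoms. For fixed $\epsilon$ the second term tends
to zero. For the third, let $\Pi_q$ project on $\psi_1,\dots,\psi_q$. Principal
components minimize the squared reconstruction error, so for $q\le p$,
\[
 \frac1{n^2}\sum_{i,k}\|(I-\hat\Pi)(X_i-X_k)\|
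 \le2\{P_n\|(I-\hat\Pi)(X-\bar X)\|^2\}^{1/2}
 \le2\{P_n\|(I-\Pi_q)X\|^2\}^{1/2}.
\]
Here $\bar X$ is the sample mean, or zero if the components are computed without
centering. Let $n\to\infty$ and then $q\to\infty$.
\end{proof}

The lower bound in the next lemma follows the small-ball method of \citet{Men}.
Part (b) is the usual convexity argument, as in \citet{HP}.

\begin{lem}\label{lem:conc}
There are constants $c,\delta>0$ and design events $\Omega_n$, with
$\Pr(\Omega_n)\to1$, on which the following hold.
\begin{enumerate}
\item[(a)] For all $f,g\in\cH$ with $\|f-\eta_0\|_\lambda\le\delta$,
\[
 P_ng^2\le2\|g\|_\lambda^2,\qquad
 P_nF'(f)g^2+\lambda J(g,g)\ge c\|g\|_\lambda^2 .
\]
\item[(b)] Suppose that $\|f-\eta_0\|_\lambda\le\delta/2$ and that
$|\cL_y'(f)g|\le\epsilon\|g\|_\lambda$ for all $g$, where $\epsilon<c\delta/4$.
Then $\cL_y$ has a unique maximizer, and its $\|\cdot\|_\lambda$-distance from
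$f$ is at most $2\epsilon/c$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take suprema over $\|g\|_\lambda\le1$. We have
$g(x)^2=\langle K_x\otimes K_x,g\otimes g\rangle$ and
$\|K_x\otimes K_x\|=\kappa^2(x)$. The variance formula for a Hilbert-valued mean,
and (F2), give
\[
 \E\sup_g|(P_n-P)g^2|^2\le P\kappa^4/n,\qquad
 \E\sup_g\big|(P_n-P)|g|\big|\le4(P\kappa^2/n)^{1/2}.
\]
Both bounds tend to zero by \eqref{kappa}. Let $\Omega_n$ be the event that the
first supremum is at most $1$ and the second at most $c_1=1/(4\sqrt M)$. The
upper bound in (a) follows.

For the lower bound let $\|g\|_\lambda=1$. If $Pg^2<1/4$, then
$\lambda J(g,g)>3/4$. Otherwise H\"older's inequality
$Pg^2\le(P|g|)^{2/3}(Pg^4)^{1/3}$ gives $P|g|\ge2c_1$, so $P_n|g|\ge c_1$. Then
\[
 c_0c_1\le P_nw|g|\le P_nF'(f)|g|+LP_n|(f-\eta_0)g|
 \le\{LP_nF'(f)g^2\}^{1/2}+2L\delta .
\]
Take $\delta=c_0c_1/(4L)$ and $c=\min\{3/4,(c_0c_1)^2/(4L)\}$.

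(b) For $\|g\|_\lambda\le\delta/2$, Taylor's formula and (a) give
$\cL_y(f+g)-\cL_y(f)\le\epsilon\|g\|_\lambda-c\|g\|_\lambda^2/2$. A continuous
concave function attains its maximum on this ball, by weak compactness. The
inequality puts the maximizer at $\|g\|_\lambda\le2\epsilon/c<\delta/2$. It is
interior, hence global by concavity, and it is unique by (a).
\end{proof}

\subsection{The residuals under the null hypothesis}

Assume the conditions of Theorem~\ref{thm:H0}, and work on $\Omega_n$ with $n$
large. Let $\bar\eta$ maximize $\cL_y$ for the noiseless responses
$y_i=F\{\eta_0(X_i)\}$. For these responses
$\cL_y'(\eta_0)g=-\lambda J(\eta_0,g)$, so Lemma~\ref{lem:conc}(b) gives
\begin{equation}\label{bias}
 \|\bar\eta-\eta_0\|_\lambda^2\le C\lambda J_0 .
\end{equation}
Put $\bar w=F'(\bar\eta)$ and $B=F(\eta_0)-F(\bar\eta)$. Both depend only on the
design, and $P_nB^2\le C\lambda J_0$. By Lemma~\ref{lem:conc}(a), the inner
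product
\[
 [f,g]=P_n\bar wfg+\lambda J(f,g)
\]
defines a norm equivalent to $\|\cdot\|_\lambda$, uniformly in $n$. The Newton
step for $\cL_Y$ from $\bar\eta$ is the element $\Delta\in\cH$ satisfying
$[\Delta,g]=P_neg$ for all $g\in\cH$.

\begin{lem}\label{lem:res}
With probability tending to one, $\hat\eta$ exists and is unique. Moreover
\[
 \hat e=B+(e-\bar w\Delta)+r,\qquad nP_nr^2=o_P(1),\qquad
 P_n(\hat e-e)^2=o_P(1).
\]
\end{lem}

\begin{proof}
Define $v_i\in\cH$ by $[v_i,g]=g(X_i)$, so that $\|v_i\|_\lambda\le C\kappa(X_i)$.
Then $\Delta=n^{-1}\sum_ie_iv_i$ and $\Delta(X_i)=P_nev_i$. Given the design, the
errors are independent and centered, with bounded fourth moments. Hence
\[
 \E_X\|\Delta\|_\lambda^2\le\frac CnP_n\kappa^2,\qquad
 \E_X\sum_i\Delta(X_i)^4\le\frac C{n^2}\sum_i(P_nv_i^2)^2
 \le\frac CnP_n\kappa^4 .
\]
Both bounds are $o_P(1)$ by \eqref{kappa}. The Taylor remainder
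$R=F(\bar\eta+\Delta)-F(\bar\eta)-\bar w\Delta$ satisfies $|R|\le L\Delta^2/2$,
so $nP_nR^2=o_P(1)$.

The equations defining $\bar\eta$ and $\Delta$ give
$\cL_Y'(\bar\eta+\Delta)g=-P_nRg$. Apply Lemma~\ref{lem:conc}(b) with
$f=\bar\eta+\Delta$ and $\epsilon=(2P_nR^2)^{1/2}$. It gives existence,
uniqueness and $\|\hat\eta-\bar\eta-\Delta\|_\lambda=o_P(n^{-1/2})$. Therefore
$r=F(\bar\eta+\Delta)-F(\hat\eta)-R$ satisfies $nP_nr^2=o_P(1)$. The last
assertion follows because $P_nB^2$ and $P_n\Delta^2$ are $o_P(1)$.
\end{proof}

The next lemma shows that the Newton step acts as a projection. This phenomenon
is familiar from semiparametric penalized likelihood \citep{MvG}.

\begin{lem}\label{lem:proj}
$\|\sqrt n\,P_n(e-\bar w\Delta)\Phi_n-G_n\|_\mu=o_P(1)$.
\end{lem}

\begin{proof}
For a real function $f$, define its ridge fit $Sf\in\cH$ by
$[Sf,g]=P_n\bar wfg$. Taking $g=Sf$ shows that $\|Sf\|_\lambda^2\le CP_nf^2$.
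Also $P_n\bar wf\Delta=[Sf,\Delta]=P_neSf$. Hence
\begin{equation}\label{W}
 W_n(f):=\sqrt n\,P_n(e-\bar w\Delta)f=\sqrt n\,P_ne(f-Sf),\qquad
 \E_XW_n(f)^2\le CP_nf^2 .
\end{equation}
This holds even if $f$ depends on the design. Apply it to
$f=(\Phi_n-\Phi)(\cdot)(t)$ and integrate over $t$. By Lemma~\ref{lem:feat}, we
may replace $\Phi_n$ by $\Phi$.

For nonrandom $f\in L^2(P)$ put
\[
 D_n(f)=\big(\E[1_{\Omega_n}\{W_n(f)-\sqrt n\,P_nef^\perp\}^2]\big)^{1/2}.
\]
These are seminorms, and $D_n(f)^2\le CPf^2$ by \eqref{W}. By dominated
convergence in $t$, it suffices to show that $D_n(f)\to0$ for each bounded $f$.
Fatou's lemma extends $Pg^4\le M(Pg^2)^2$ to $\bar\cH$. So a bounded $f$ is the
sum of an element of $\bar\cH$ and of $f^\perp\in L^4(P)$, and we treat these two
cases separately.

If $f\in\cH$, then $f^\perp=0$ and $[f-Sf,g]=\lambda J(f,g)$. Hence
$\|f-Sf\|_\lambda^2\le C\lambda J(f,f)$ and $D_n(f)\to0$. The uniform bound on
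$D_n$ extends this to $\bar\cH$.

If $f=f^\perp\in L^4(P)$, then $D_n(f)^2\le C\,\E(1_{\Omega_n}\|Sf\|_\lambda^2)$.
Writing $\bar w=(\bar w-w)+w$ in the definition of $S$ gives
\[
 \|Sf\|_\lambda^2\le CP_n(\bar w-w)^2f^2+C\|P_nwfK_X\|_\lambda^2 .
\]
Since $(\bar w-w)^4\le C(\bar\eta-\eta_0)^2$, the first term is at most
$C(\lambda J_0P_nf^4)^{1/2}$ by \eqref{bias}. The summands in the second term are
centered, because $Pwfg=0$ for all $g\in\cH$. Its mean is therefore at most
$C(Pf^4\,P\kappa^4)^{1/2}/n$. Both contributions tend to zero in mean.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:H0}}

(a) Put $d_n=\sqrt n\,P_nB\Phi_n$ on $\Omega_n$, and $d_n=0$ elsewhere. Every
$v\in\mathbb R^n$ satisfies $\|\sqrt n\,P_nv\Phi_n\|_\mu^2\le(\pi/2)nP_nv^2$.
With $v=B$ this gives the bound on $d_n$. With $v=r$, Lemmas~\ref{lem:res}
and~\ref{lem:proj} give $\sqrt n\,P_n\hat e\Phi_n=G_n+d_n+o_P(1)$. Next,
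$\|\Phi(x)\|_\mu^2=\pi/2$ for all $x$, because $P$ has no atoms. Hence
\[
 \Big|P_n\hat e^2\|\Phi_n\|_\mu^2-\frac\pi2P_ne^2\Big|
 \le CP_n|\hat e^2-e^2|+C\big(P_ne^4\,P_n\|\Phi_n-\Phi\|_\mu^2\big)^{1/2}=o_P(1).
\]
So the term subtracted in \eqref{id} tends to $\pi\sigma^2$ in probability.

\medskip
(b) We first show that $\tau_1>0$. As $X_1\ne X_2$ a.s., we have
$\gamma(X_1)\ne\gamma(X_2)$ a.s. Thus $\gamma(X)$ has a continuous distribution
for almost every $\gamma$. Consequently $q(t)=P\{x:\gamma(x)\le\gamma(z)\}$ is
uniform on $(0,1)$ under $\mu$. If $\tau_1=0$, then $\Phi(\cdot)(t)\in\bar\cH$
for almost every $t$. The indicator of $\{x:\gamma(x)\le\gamma(z)\}$ then lies in
$\bar\cH$ too. The fourth moment inequality gives $q(t)\le Mq(t)^2$ a.e., which
is impossible for a uniform variable.

Let $G$ be a centered Gaussian element of $L^2(\mu)$ with the covariance of
$V=e\Phi^\perp(X)$. We claim that
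\begin{equation}\label{clt}
 G_n\xrightarrow{d}G\quad\text{conditionally on almost every design.}
\end{equation}
Let $V^{(j)}$ be the coordinates of $V$ in an orthonormal basis. Apply the strong
law of large numbers to the conditional means, given $X$, of the countably many
variables
\[
 V^{(j)}V^{(l)},\qquad\|V\|_\mu^2\,1\{\|V\|_\mu>l\},\qquad
 \sum_{j>l}(V^{(j)})^2 .
\]
The first two families give the covariances and Lindeberg's condition for any
finite set of coordinates. The third controls the remaining coordinates by
Markov's inequality. This proves \eqref{clt}. Since $\|G\|_\mu^2$ has the law of
$\sum_j\tau_jN_j^2$, part (b) now follows from (a).

\medskip
(c) Suppose that \eqref{claim} holds, so that $U_n/s_n\to N(0,1)$. By (a),
$\Pr(U_n<-2\pi\sigma^2)\to0$. Hence $s_n\to0$ and $U_n=o_P(1)$. By (a) again,
$\|G_n+d_n\|_\mu\to\varrho:=(\pi\sigma^2)^{1/2}$ in probability.

Fix $\epsilon\in(0,\varrho)$ and let
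$\chi_d(x)=\big(1-\big|\|x+d\|_\mu-\varrho\big|/\epsilon\big)_+$. These functions
are bounded and Lipschitz uniformly in $d$. Since $d_n$ is fixed given the
design, \eqref{clt} and (F3) yield
\[
 1=\lim_n\E\chi_{d_n}(G_n)\le\sup_d\E\chi_d(G)
 \le\sup_d\Pr\big(\big|\|G+d\|_\mu-\varrho\big|\le\epsilon\big).
\]
Condition on all eigencoordinates of $G$ except the first, which is
$N(0,\tau_1)$. The last event confines the square of a translate of this
coordinate to an interval of length $4\varrho\epsilon$. It therefore confines the
coordinate to a set of Lebesgue measure at most $4(\varrho\epsilon)^{1/2}$. Its
probability is at most $4\{\varrho\epsilon/(2\pi\tau_1)\}^{1/2}$, which is less
than one for small $\epsilon$. This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:H1}}

The first-order condition for $\eta_0$ is $\E\{eg(X)\}=0$ for all $g\in\cH$.
Hence $\E\|P_neK_X\|_\lambda^2=\E\{e^2\kappa^2(X)\}/n\to0$, and $\cL_Y'(\eta_0)$
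has norm $o_P(1)$. Lemma~\ref{lem:conc} gives $P_n(\hat e-e)^2=o_P(1)$. By
Lemma~\ref{lem:feat} and the law of large numbers,
$P_n\hat e\Phi_n\to\E\{e\Phi(X)\}$ in probability. Dividing \eqref{id} by $n$
gives $T_n\to\|\E\{e\Phi(X)\}\|_\mu^2$. This equals the stated limit, by
\eqref{shep} and $\E e=0$.

Suppose that the limit is zero. For almost every $\gamma$, the continuous
function $s\mapsto\E[e1\{\gamma(X)\le s\}]$ then vanishes on the support of
$\gamma(X)$. It is constant on each complementary interval, so it vanishes
everywhere. Thus $\E[e\exp\{\mathrm i\gamma(X)\}]=0$. Multiplying by
$\exp\{-\mathrm i\gamma(y)\}$ and averaging over $\gamma$ gives
$\E\{e\exp(-\|X-y\|^2/2)\}=0$ for every $y\in L^2[0,1]$. So all
finite-dimensional marginals of the signed measure
$\E(e\mid X=x)\exp(-\|x\|^2/2)P(dx)$ have zero Laplace transform. Hence
$\E(e\mid X)=0$ a.s., contrary to $H_1$. \qed

\end{document}
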